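\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1}\quad}{\ \rule{0.5em}{0.5em}\medskip}
\def\P{{\mathbb P}}
\def\E{{\bf E}}

\title{Consistency of test martingales\\ from a geometric series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a random variable with $T\le\tau$ a.s. Hendriks showed that his integrated test martingales for $H_0:\E(T)\ge\mu$ tend to infinity whenever $\E(T)<\mu$, so that the associated tests have power 1. We give a proof of a few lines. For a small stake, the expected reciprocals of the test martingale form a convergent geometric series. Beyond this, the proof needs only Fatou's lemma and the Fubini--Tonelli theorem. It uses no logarithm, truncation, concavity or law of large numbers. The method also gives Hendriks' second theorem on power and a geometric tail bound for the sample number.
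\end{abstract}

\section{Introduction}

Our starting point is the Consistency Theorem of Hendriks \cite[Theorem 7]{H18}, which reappears with a weaker condition on the mixing density as \cite[Theorem 5]{H21}. It concerns a gambler who repeatedly stakes a fraction $c$ of the current capital on a game with net gain $Y\ge-1$ per unit stake. If $\E(Y)>0$, the capital tends to infinity for every small $c>0$, and so does its average over $c$. For the history of these tests, which goes back to Kaplan and Stark, see \cite{H21} and \cite{WR}.

The earlier proofs that we know of pass through the growth rate $\lambda(c)=\E(\log(1+cY))$. They first show that $\lambda(c)>0$ for small $c$, then apply the strong law of large numbers, and finally pass to the average over $c$. In \cite{H18,H21} the first step is done by differentiating $\lambda$ under the expectation and the last by log-concavity. A separate lemma for the first step is \cite[Lemma 4.1]{OD}; see also \cite{WWZ}. A general result for the remaining steps, which gives the growth rate as well, is \cite[Theorem 19]{FLR}.

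We work instead with $r(c)=\E(1/(1+cY))$. One application of Fatou's lemma gives $r(c)<1$ for small $c$, and the sum $\sum_n r(c)^n$ then does the work of the strong law. The strong law is thus removed from the proof, and nothing comparable is cited in its place. For bounded variables it even comes out as a consequence (Remark \ref{slln}).

Reciprocals of capital are a familiar tool. The closest precedent is \cite[Remark 6]{H18}: if $T$ is bounded on both sides and $c$ is small, the reciprocal of the capital is a supermartingale. That observation is not used there to prove consistency. The limit in our Lemma \ref{small} is also computed in \cite{H18}, as the slope of $\lambda$ at $0$. Expected ratios of capitals characterize log-optimal bets \cite{BC,LRR} and lead to almost sure comparisons through the Borel--Cantelli lemma \cite{AC}. Negative moments bound drawdowns in \cite{BRB} and errors of Type II in \cite[Lemmas 2.19 and 2.22]{F}. Treating a mixture by Fubini's theorem and Fatou's lemma is standard in Bayesian consistency, cf.\ \cite{S}. Our contribution is to observe that the first negative moment alone proves the whole theorem, with a bound on one side only.

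Throughout, $T_1,T_2,\ldots$ are independent copies of $T$, and a.s.\ stands for almost surely. In section \ref{TM} we define the tests. In section \ref{B} we prove the theorem; the complete argument consists of the proofs of Lemma \ref{small} and Theorem \ref{main}. What follows them is supplementary.

\section{Test martingales}\label{TM}

Fix $\mu<\tau$ and let $T\le\tau$ a.s. The value $\E(T)=-\infty$ is allowed. Put
$$
Y=\frac{\mu-T}{\tau-\mu},\qquad Y_i=\frac{\mu-T_i}{\tau-\mu}.
$$
Then $Y\ge-1$ a.s., and $\E(T)<\mu$ is equivalent to $\E(Y)>0$. For $0\le c\le1$ and a Borel probability measure $\pi$ on $[0,1]$ define
$$
M_n(c)=\prod_{i=1}^n(1+cY_i),\qquad M_n(\pi)=\int M_n(c)\,\pi(dc).
$$
These are the \emph{test martingale} with constant stake $c$ and the \emph{integrated test martingale} of \cite{H18}, where $\pi$ has a density. As a polynomial in $c$ with random coefficients, $M_n(c)$ is jointly measurable in $c$ and the sample.

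Given $0<\alpha<1$, the test rejects $H_0:\E(T)\ge\mu$ at time
$$
N=\inf\{n: M_n(\pi)\ge1/\alpha\}.
$$
Under $H_0$ the process $\{M_n(\pi)\}_n$ is a nonnegative supermartingale starting at 1. By Ville's inequality \cite{V} such a process reaches $1/\alpha$ with probability at most $\alpha$, so the size of the test is at most $\alpha$. We will not need this fact. The \emph{power} of the test is the value of $\P\{N<\infty\}$ when $\E(T)<\mu$.

\section{Behavior of the test martingales}\label{B}

For $0\le c<1$ we have $1+cY\ge1-c>0$, so we may define
$$
r(c)=\E\Big(\frac1{1+cY}\Big).
$$

\begin{lemma}\label{small}
If $\E(T)<\mu$, there is $c_{\max}\in(0,1)$ such that $r(c)<1$ for $0<c<c_{\max}$.
\end{lemma}

\begin{proof}
The variable $Y/(1+cY)$ is at least $-2$ for $0<c\le\frac12$, and it tends to $Y$ as $c\downarrow0$. By Fatou's lemma,
$$
\liminf_{c\downarrow0}\frac{1-r(c)}{c}
=\liminf_{c\downarrow0}\E\Big(\frac{Y}{1+cY}\Big)\ge\E(Y)>0.
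$$
So $1-r(c)>0$ for all small $c>0$.
\end{proof}

\subsubsection*{Power}

\begin{theorem}[Consistency]\label{main}
Let $T\le\tau$ a.s.\ and $\E(T)<\mu<\tau$. There is $c_{\max}>0$ such that $M_n(c)\to\infty$ a.s.\ for each $c\in(0,c_{\max})$. If $\pi((0,\varepsilon))>0$ for every $\varepsilon>0$, then also $M_n(\pi)\to\infty$ a.s., and the test has power 1.
\end{theorem}

\begin{proof}
Take $c_{\max}$ from Lemma \ref{small} and let $A=(0,c_{\max})$. For $c\in A$, independence gives
\begin{equation}\label{series}
\E\Big(\sum_{n=1}^\infty\frac1{M_n(c)}\Big)=\sum_{n=1}^\infty r(c)^n<\infty.
\end{equation}
Hence the series on the left converges a.s., and $M_n(c)\to\infty$ a.s.

By Fubini's theorem, almost every sample therefore satisfies $M_n(c)\to\infty$ for $\pi$-almost all $c\in A$. For such a sample, Fatou's lemma and $\pi(A)>0$ give
$$
\liminf_{n\to\infty}M_n(\pi)\ge\int_A\liminf_{n\to\infty}M_n(c)\,\pi(dc)=\infty.
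$$
In particular $N<\infty$ a.s.
\end{proof}

The condition on $\pi$ holds for every density that is positive on some interval $(0,\varepsilon)$, as assumed in \cite[Theorem 7]{H18}. It also holds for the densities of \cite[Theorem 5]{H21}. Both statements are therefore proved in full, and discrete mixtures are covered too.

\begin{remark}\label{slln}
The theorem contains one half of the strong law of large numbers for $T$.
\end{remark}
Indeed, $1+x\le e^x$ gives $M_n(c)\le\exp(c\sum_{i\le n}Y_i)$. So if $\E(T)<\mu<\tau$, then a.s.\ the sample mean $\overline T_n$ is eventually less than $\mu$. Letting $\mu$ decrease to $\E(T)$ along a sequence, we get $\limsup_n\overline T_n\le\E(T)$ a.s.\ (the case $\E(T)=\tau$ is trivial). If $T$ is bounded, the same applies to $-T$, and $\overline T_n\to\E(T)$ a.s.

\medskip
Larger stakes are reached by using a smaller negative power. For $h>0$ and $0\le c<1$ let $r_h(c)=\E((1+cY)^{-h})$.

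\begin{remark}\label{powers}
If $r_h(c)<1$ for some $h>0$, then $M_n(c)\to\infty$ a.s. This applies to every $c\in(0,1)$ with $\lambda(c)>0$, so the method covers all stakes for which divergence is shown in \cite[Corollary 4]{H18}.
\end{remark}
For the first claim, replace $1/M_n(c)$ by $M_n(c)^{-h}$ in (\ref{series}). For the second, note that $(1-x^{-h})/h\to\log x$ as $h\downarrow0$. For $x\ge1-c$ and $0<h\le1$ this quotient is at least $-c/(1-c)$, because $x^{-h}\le1+h(x^{-1}-1)$. Fatou's lemma gives $\liminf_{h\downarrow0}(1-r_h(c))/h\ge\lambda(c)>0$.

\medskip
The exponent $h=\frac12$ yields the other result on power in \cite{H18}, Theorem 8 there, in which $\pi$ may stay away from $0$.

\begin{theorem}\label{second}
Let $\tau_0\le T\le\tau$ a.s.\ and $\E(T)\le\nu$, where $\tau_0<\nu<\mu<\tau$, and put $c_0=(\mu-\nu)/(\mu-\tau_0)$. Then $M_n(c)\to\infty$ a.s.\ for $0<c\le c_0$. If $\pi([c_0,c_0+\varepsilon))>0$ for every $\varepsilon>0$, then $M_n(\pi)\to\infty$ a.s. All these tests have power 1.
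\end{theorem}

\begin{proof}
With $B=(\mu-\tau_0)/(\tau-\mu)$ we have $-1\le Y\le B$ and $\E(Y)\ge c_0B>0$. Let $0<c\le c_0$; note that $c_0<1$. The variable $X=1+cY$ lies between $u=1-c>0$ and $v=1+cB$. From $(X-u)(v-X)\ge0$ we get $uv/X\le u+v-X$, so
$$
uv\,r(c)\le u+v-1-c\,\E(Y)\le u+v-1-c^2B=uv.
$$
Thus $r(c)\le1$, which is the content of \cite[Remark 6]{H18}. Next, $X^{-1/2}\le(1+X^{-1})/2$, with equality only where $X=1$, and $\P\{X\ne1\}>0$. Hence $r_{1/2}(c)<1$.

By bounded convergence $r_{1/2}$ is continuous on $[0,1)$. So $r_{1/2}<1$ on an interval $A=(0,c_0+\eta)$ with $\eta>0$, and $\pi(A)>0$. By Remark \ref{powers}, $M_n(c)\to\infty$ a.s.\ for every $c\in A$. The second paragraph of the proof of Theorem \ref{main} now applies unchanged.
\end{proof}

\subsubsection*{Average sample number}

The function $r$ also bounds the time to rejection. Under the hypotheses of Theorem \ref{main} on $T$ and $\pi$, Lemma \ref{small} shows that there is $\delta\in(0,1)$ for which the set $D=\{c\in(0,1):r(c)\le1-\delta\}$ has mass $p=\pi(D)>0$.

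\begin{corollary}
For such $\delta$ and $p$, and all $n\ge0$,
$$
\P\{N>n\}\le\frac{(1-\delta)^n}{\alpha p},\qquad
\E(N)\le1+\frac{1+\log(1/(\alpha p))}{\delta}.
$$
\end{corollary}

\begin{proof}
By the Cauchy--Schwarz inequality, $p^2\le M_n(\pi)\int_D M_n(c)^{-1}\pi(dc)$. Therefore $\E(1/M_n(\pi))\le(1-\delta)^n/p$. If $N>n$ then $1/M_n(\pi)>\alpha$, so Markov's inequality gives the first bound. The second follows from
$$
\E(N)=\sum_{n\ge0}\P\{N>n\}\le1+\int_0^\infty\min\Big(1,\frac{e^{-\delta x}}{\alpha p}\Big)\,dx,
$$
where the integral equals $(1+\log(1/(\alpha p)))/\delta$.
\end{proof}

For a single stake the tail bound is the Chernoff bound of \cite[Lemma 2.22]{F} with exponent 1. We make no claim that the constants are optimal. Sharp asymptotics of $\E(N)$ for variables bounded on both sides are given in \cite{O}.

\end{document}
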